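# Characterizing when tighter consumption constraints diversify recommendations with i.i.d. item values

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Raghavan, Pierson, Kleinberg and Garg showed that diverse recommendations can be optimal when a user consumes only the best $k$ of $n$ items. Does a smaller $k$ always call for more diversity? We answer this in their model, for i.i.d. item values that are nonnegative, nonconstant and of finite mean. Excluding ties, optimal diversity weakly falls with $k$ in every instance if and only if the *mean excess function* of the values is concave. When that function is convex and there is no atom at zero, diversity weakly *rises* with $k$ whenever each recommended type has more than $k$ items. For Gaussian values conditioned to be positive and $m$ types with distinct likelihoods, diversity in the large-$n$ limit strictly rises and falls $m-1$ times as $k/n$ goes from 0 to 1.

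We also determine the worst-case cost of not knowing $k$. One ranking achieves a $(1-o(1))\log\log m/\log m$ fraction of the optimum for all $n$, $k$ and value distributions. This is tight, including the constant, for each distribution with a finite moment of order greater than one.

## 1 Introduction

One explanation for the value of diverse recommendations is that users consume little of what they are shown. Peng et al. [1] made this precise with a model in which a user receives $n$ items and consumes the best $k$. For many value distributions, optimal sets are diverse when $k$ is fixed and $n$ is large, and homogeneous when $k=n$. Their simulations suggest a steady decline in between, with smaller $k$ giving more diversity [1, Appendix B].

This raises a basic question: should a user who consumes less always be shown a more diverse set? A platform faces it when deciding whether a recruiter with two openings should see a broader slate than a recruiter with ten.

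We show that the answer is determined by the curvature of the mean excess function of item values, $M(x)=\mathbb E[X-x\mid X>x]$.

- When $M$ is concave, a tighter constraint always gives at least as much diversity. This fails for every other distribution, already with two types.
- When $M$ is convex and values are positive, a tighter constraint gives *at most* as much diversity, so long as each recommended type has more than $k$ items. This case includes Gaussian values conditioned to be positive.

Both statements hold at every finite $n$, ties aside. The reversal can be large. In a Gaussian example with a 70/30 preference between two genres and large $n$, the optimal split moves from 70/30 to about 53/47 as the user consumes *more*.

### 1.1 Model

We use the i.i.d. model of [1]. There are $m\ge2$ types, each with an unlimited supply of items. The user wants a single type, which is $t$ with **likelihood** $p_t$, where $p_1\ge\dots\ge p_m>0$. Items of that type have i.i.d. values $X\sim\mathcal D$, and all other items have value 0. Throughout, $\mathcal D$ is supported on $[0,\infty)$, has finite mean $\mu$, and is not a point mass.

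We identify a set with its vector of counts $A=(a_1,\dots,a_m)$. Let $h_k(a)$ be the expected sum of the $\min\{k,a\}$ largest among $a$ draws from $\mathcal D$. The **optimal set** $S_{n,k}$ maximizes
$$U_k(A)=\sum_{t=1}^m p_t\,h_k(a_t)\qquad\text{subject to}\qquad\sum_t a_t=n.$$
The constraint **binds** in $S_{n,k}$ if every type that appears there has more than $k$ items.

Let $\Delta_k(a)=h_k(a+1)-h_k(a)$. We call $p$ **generic** if $p_s\Delta_k(a)\ne p_t\Delta_k(b)$ for all $s\ne t$ and all $k,a,b$. This excludes a null set of likelihoods and makes $S_{n,k}$ unique (Lemma 2).

Write $\bar F(x)=\Pr[X>x]$ and $\pi(x)=\mathbb E(X-x)_+$, and let $\omega\le\infty$ be the top of the support. The **mean excess function** is
$$M(x)=\pi(x)/\bar F(x),\qquad 0\le x<\omega.$$
Concavity and convexity of $M$ always refer to this whole interval. Logarithms are natural.

**Table 1.** Main results. The first two rows assume generic $p$.

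| | Setting | Conclusion |
|---|---|---|
| Thm. 1 | $M$ concave | Diversity weakly falls with $k$. Concavity is necessary. |
| Thm. 2 | $M$ convex, no atom at 0 | Diversity weakly rises with $k$ while the constraint binds. Convexity is necessary. |
| Thm. 3 | $M$ strictly convex, positive density, distinct $p_t$, $n\to\infty$ | Diversity strictly rises and falls $m-1$ times in $k/n$. |
| Thm. 4 | $k$ unknown, a finite moment of order above 1 | The best worst-case guarantee is $(1+o(1))\log\log m/\log m$. |

### 1.2 An illustrative example: More consumption, more diversity

**Example 1.** A user wants romance with probability $3/4$ and action with probability $1/4$. Values have density $2x$ on $[0,1]$, and we recommend four movies. Then $h_1(a)=2a/(2a+1)$, while $h_2(1),\dots,h_2(4)$ equal $\frac23,\frac43,\frac{54}{35},\frac{104}{63}$. The utilities are as follows.

| (romance, action) | $k=1$ | $k=2$ | $k=4$ |
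|---|---|---|---|
| $(4,0)$ | 0.667 | 1.238 | **2.000** |
| $(3,1)$ | **0.810** | 1.324 | 1.667 |
| $(2,2)$ | 0.800 | **1.333** | 1.333 |

A user who watches two movies should get a more diverse set than a user who watches one.

### 1.3 Intuition for the main result

The following reasoning is heuristic. If type $t$ has $a_t>k$ items, a new item is consumed only if it clears a bar $x_t$ with $\bar F(x_t)\approx k/a_t$. When it does, it improves the outcome by about $M(x_t)$. Equalizing marginal values across types gives
$$a_t\propto p_t\,M(x_t).$$
A constant $M$ thus yields Steck's calibration [2], in which $a_t\propto p_t$. In general, differentiating shows that $a_t$ scales locally like $p_t^{\gamma}$ with $\gamma=1+M'(x_t)$.

So the *slope* of $M$ sets the amount of diversity. Raising $k$ lowers the bars, and the *curvature* of $M$ decides whether $\gamma$ then rises or falls.

### 1.4 Related work

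The closest work is [1]. Its theorems for i.i.d. values treat fixed $k$ as $n\to\infty$, or $k=n$. Its result for intermediate $k$ concerns uniform values [1, Proposition 2]. We know of no earlier characterization of how $S_{n,k}$ moves with $k$.

Majorization is used to compare diversity in [3, 4]. Our exchange argument adapts the majorization comparison of divisor methods by Marshall, Olkin and Pukelsheim [5]. The function $\psi$ in our proofs is a reparametrized excess wealth transform [6]. Shape conditions on hazard rates have been used to study the concavity [7] and informativeness [8] of order statistics. The slope of the Mills ratio plays a role in the theory of cost pass-through [9] much like that of $M'$ here. Our new ingredient is Lemma 1, which characterizes how $k$ interacts with sample size at all finite sizes.

Theorem 4 is a simultaneous approximation result, and its reduction to prefix objectives follows Goel and Meyerson [10]. Gupta, Moondra and Singh [11] use logarithmically many solutions at different scales to approximate all ordered norms in a scheduling problem. We use a similar family, but must fit all of it into one set of $n$ items.

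## 2 Evaluating diversity

Peng et al. call a set **$\gamma$-homogeneous** if $a_t\propto p_t^\gamma$. Finite optimal sets rarely have this exact form, so we use a more general comparison.

**Definition 1 (Majorization).** Let $A$ and $B$ be nonincreasing vectors with the same sum. Then $A$ is **at least as diverse** as $B$, written $A\preceq B$, if
$$a_1+\dots+a_j\le b_1+\dots+b_j\qquad\text{for all } j.$$
It is **strictly more diverse** if also $A\ne B$.

If $A\preceq B$, then $A$ scores at least as high on every symmetric concave index, including entropy. A sufficient condition is
$$a_sb_t\le a_tb_s\quad\text{for all }s<t,\tag{1}$$
as one sees by summing over $s\le j<t$. In particular, lowering $\gamma$ makes a $\gamma$-homogeneous set at least as diverse.

## 3 Main results

Section 3.1 treats finite $n$, Section 3.2 follows the optimal set as $k/n$ varies, and Section 3.3 treats unknown $k$. Full proofs are in Appendix A.

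### 3.1 Finite sets of recommendations

**Theorem 1 (Monotonicity).** *The following are equivalent.*

*(a) $M$ is concave.*

*(b) For all $m$, $n$ and generic $p$, we have $S_{n,1}\preceq S_{n,2}\preceq\dots\preceq S_{n,n}$.*

The opposite chain cannot hold in general, because $S_{n,n}$ contains a single type. Under convexity, however, it holds at every step where the constraint binds.

**Theorem 2 (Reversal).** *Suppose $\mathcal D$ has no atom at 0. The following are equivalent.*

*(a) $M$ is convex.*

*(b) For all $m$, generic $p$ and $k<n$, if the constraint binds in $S_{n,k}$, then $S_{n,k+1}\preceq S_{n,k}$.*

One part of the usual intuition survives for every $\mathcal D$: with generic $p$, raising $k$ never adds a new type (Lemma 2). The reversal concerns the balance among the types that are shown.

**Corollary 1.** *Suppose $\mathcal D$ has no atom at 0 and $p$ is generic.*

*(i) If $M$ is affine, then $S_{n,k+1}=S_{n,k}$ whenever the constraint binds in $S_{n,k}$.*

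*(ii) Let $M$ be convex and $m=2$. Let $\ell_k$ count the type-2 items in $S_{n,k}$, and suppose $\ell_1\ge1$. Then for some $k^*$,*
$$\ell_1\le\dots\le\ell_{k^*}=k^*\ge\ell_{k^*+1}\ge\dots\ge\ell_n .$$

For uniform values, part (i) turns the approximate independence of $k$ in [1, Proposition 2] into exact equality. In part (ii), diversity peaks for a user who can consume exactly as many items as the minority type receives.

Both kinds of curvature occur in standard families.

**Proposition 2.**

*(i) For any Gaussian conditioned to be positive, $M$ is strictly convex.*

*(ii) For $\mathrm{Beta}(c,\beta)$, and for gamma and Weibull distributions with shape $c$, $M$ is concave if $c\le1$ and strictly convex if $c>1$.*

By [1, Theorem 1(ii)], the limiting diversity for $\mathrm{Beta}(c,\beta)$ at fixed $k$ depends only on $\beta$. The direction in which diversity moves with $k$ depends only on the other parameter, $c$.

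Direct calculation gives further cases. The function $M$ is affine for $\mathrm{Beta}(1,\beta)$, for exponential values, and for Pareto values shifted to start at 0. For $\mathrm{Pareto}(\alpha)$ on $[1,\infty)$, we have $M(x)=\max\{\mu-x,\ x/(\alpha-1)\}$, which is convex and not concave. For Bernoulli values, $M(x)=1-x$, so Theorem 1 applies. This last case extends to the decaying success probabilities studied in [1].

**Proposition 3.** *Suppose instead that values are independent, and the $i$-th item of the wanted type has value $\mathrm{Ber}(q_i)$, where $1>q_1\ge q_2\ge\dots>0$. Then $S_{n,1}\preceq\dots\preceq S_{n,n}$ for all $n$ and generic $p$.*

### 3.2 Consuming a constant fraction of the items

The next result gives the size of the effect and shows what happens when the constraint stops binding.

**Theorem 3 (The path of optimal sets).** *Suppose $\mathcal D$ has a density that is positive on $(0,\omega)$, and $p_1>\dots>p_m$. Let $n\to\infty$ with $k/n\to\kappa\in(0,1)$. Then $S_{n,k}/n\to r(\kappa)$, the unique probability vector such that, for some $\tau>0$,*
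$$\begin{cases} r_t=\kappa/\bar F(x_t),\ \text{ where } p_t\pi(x_t)=\tau\mu, & \text{if } p_t>\tau,\\ 0\le r_t\le\kappa & \text{if } p_t=\tau,\\ r_t=0&\text{if } p_t<\tau.\end{cases}\tag{2}$$
*If $M$ is also strictly convex, there are breakpoints*
$$0=\kappa_{m+1}^+<\kappa_m^-<\kappa_m^+<\dots<\kappa_2^-<\kappa_2^+<1$$
*such that the following hold for $j=m,\dots,2$.*

*(i) On $(\kappa_{j+1}^+,\kappa_j^-]$, exactly $j$ types appear, and $r(\kappa)$ becomes strictly more diverse as $\kappa$ grows.*

*(ii) On $[\kappa_j^-,\kappa_j^+]$, the share of type $j$ falls linearly to 0, and $r(\kappa)$ becomes strictly less diverse.*

*For $\kappa\ge\kappa_2^+$, only type 1 appears.*

Diversity therefore follows a sawtooth. The types even out until the least likely one is down to $k$ items. That type is then phased out, and the remaining types start to even out again.

For example, take $p=(0.7,0.3)$ and values $N(3,1)$ conditioned to be positive. As $\kappa\to0$, the shares tend to the calibrated 70/30 (Appendix A.5). Solving $\pi(x_1)=\frac37\mu$ gives $\bar F(x_1)\approx0.893$. So the majority share falls to about 53% at $\kappa_2^-\approx0.47$, and then climbs to 100% at $\kappa_2^+\approx0.89$.

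### 3.3 Unknown consumption constraints

Since $S_{n,k}$ can vary widely with $k$, we ask how well a recommender can do without knowing $k$. Calibration can do poorly. If $p_1=m^{-1/2}$ and the other likelihoods are equal, calibrated shares earn a fraction $\sum_tp_t^2/p_1\le2/\sqrt m$ of the optimum at $k=n$.

**Theorem 4 (The cost of not knowing $k$).** *Let $N$ be the least positive integer with $N^N\ge m$, so that $N=(1+o(1))\log m/\log\log m$.*

*(i) There is a ranking of the items, depending only on $m$ and the order of the likelihoods, whose first $n$ items $A_n$ satisfy*
$$U_k(A_n)\ge\frac1N\,U_k(S_{n,k})\qquad\text{for all } n,\ k,\ p \text{ and } \mathcal D.$$

*(ii) Fix $\varepsilon>0$ and any $\mathcal D$ with $\mathbb EX^\alpha<\infty$ for some $\alpha>1$. For all large $m$, there are likelihoods $p$ and arbitrarily large $n$ such that every set $A$ of $n$ items satisfies*
$$U_k(A)\le\frac{1+\varepsilon}{N}\,U_k(S_{n,k})\qquad\text{for some }k\le n.$$

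Under this moment condition, knowing $\mathcal D$, $n$ and the exact likelihoods does not improve the worst-case guarantee, even in its leading constant.

## 4 Sketch of Proofs

An optimal set takes the $n$ largest marginal values $p_t\Delta_k(a)$. Passing from $k$ to $k+1$ multiplies each of them by
$$R_k(a)=\Delta_{k+1}(a)/\Delta_k(a).$$
If $R_k$ increases, types with many items gain. If it decreases, types with few items gain. Theorems 1 and 2 thus reduce to the following lemma.

**Lemma 1.**

*(i) $R_k$ is nondecreasing on $\{0,1,\dots\}$ for every $k$ if and only if $M$ is concave.*

*(ii) Suppose $\mathcal D$ has no atom at 0. Then $R_k$ is nonincreasing on $\{k,k+1,\dots\}$ for every $k$ if and only if $M$ is convex.*

To prove it, we write $\Delta_k(a)=\mathbb E\,\psi\big(\sum_{j=k}^aE_j/j\big)$, where the $E_j$ are independent exponentials and $\psi$ depends only on $\mathcal D$. Changing $k$ alters one end of the sum and changing $a$ alters the other, so the two changes are independent. Their interaction has a fixed sign when $\log\psi$ is concave or convex. A change of variables shows that $\log\psi$ curves the same way as $M$. Letting $k$ and $a$ grow together recovers $\psi$, which gives the converses and Theorem 3.

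For Theorem 4, we interleave $N$ lists that spread evenly over the top $1,N,N^2,\dots$ types. The matching bound uses about $N$ groups of types, each of which needs its own share of the set.

## 5 Conclusion

With i.i.d. values, the curvature of the mean excess function decides whether tighter constraints always call for more diversity. Uniform and exponential values lie exactly on the boundary, where a binding constraint has no marginal effect. Gaussian values conditioned to be positive lie on the side where the expected direction reverses.

**Limitations and future work.** Our results assume that the user wants one type and that values behave alike across types. We leave open the analogous characterization for type-dependent distributions. Theorem 4 is a worst case over $p$, and particular likelihoods can permit much better guarantees.

## A Proofs

Let $E_1,E_2,\dots$ be independent standard exponentials. Put $Z_{k,a}=\sum_{j=k}^aE_j/j$, which is 0 when $a<k$. We use three standard facts.

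- For $a\ge k$, the $k$-th largest of $a$ independent standard exponentials is distributed as $Z_{k,a}$ [12].
- A convolution of log-concave functions on $\mathbb R$ is log-concave [13].
- A mixture of log-convex functions is log-convex, and strictly so if they all are. This follows from Hölder's inequality.

### A.1 A central lemma

We prove Lemma 1 in four steps.

**Step 1: A formula for marginal values.** For $z\in\mathbb R$, define
$$Q(z)=\inf\{x\ge0:\bar F(x)\le e^{-z}\},\qquad\psi(z)=\pi(Q(z)).$$
Then $Q(E_1)\sim\mathcal D$. The function $\psi$ is nonincreasing and left-continuous, and equals $\mu$ for $z\le0$. Since $\mathcal D$ is not a point mass, $\psi(0+)>0$.

If $a<k$, a new draw adds its full value. Otherwise it adds its excess over the $k$-th largest earlier draw, which is distributed as $Q(Z_{k,a})$. In both cases,
$$\Delta_k(a)=\mathbb E\,\psi(Z_{k,a}).\tag{3}$$
Hence $\Delta_k(a)$ is positive, nonincreasing in $a$ and nondecreasing in $k$. In particular,
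$$R_k(a)\ge1,\quad\text{with equality if }a<k.\tag{4}$$

Suppose $k\to\infty$ and $a/k\to e^z$. If $z<0$, then eventually $Z_{k,a}=0$. If $z\ge0$, its mean tends to $z$ and its variance tends to 0. Since $\psi$ is bounded,
$$\Delta_k(a)\to\psi(z)\quad\text{whenever $\psi$ is continuous at } z.\tag{5}$$

**Step 2: The curvature of $\psi$.** The map $L(x)=\log(\mu/\pi(x))$ is an increasing, locally bi-Lipschitz bijection from $[0,\omega)$ to $[0,\infty)$, with $L'=1/M$ almost everywhere. Define $G$ on $[0,\infty)$ by
$$G(L(x))=-\log\bar F(x)=L(x)+\log\big(M(x)/\mu\big).$$
Both $G$ and $M$ are right-continuous. If either is concave or convex, then both are locally Lipschitz in the interiors of their domains, and
$$G'(L(x))=1+M'(x)\quad\text{almost everywhere.}\tag{6}$$
So $G$ is concave, convex or strictly convex exactly when $M$ is.

Let $\Lambda=\log(\mu/\psi)$, with values in $[0,\infty]$. For $y=L(x)$,
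$$\Lambda(z)\le y\iff Q(z)\le x\iff z\le G(y).\tag{7}$$
Thus the epigraph of $\Lambda$ is the hypograph of $G$ with its coordinates swapped. It follows that *$M$ is concave if and only if $\psi$ is log-concave on $\mathbb R$.*

Now suppose there is no atom at 0. Then $G(0)=0$, so $\Lambda(z)>0$ exactly when $z>0$. Taking complements in (7) gives
$$\{(z,y):0\le y<\Lambda(z)\}=\{(z,y):y\ge0,\ z>G(y)\}.$$
The left side is convex exactly when $\Lambda$ is concave on $(0,\infty)$. In that case $\Lambda$ is finite everywhere, because it is finite near 0. The right side is convex exactly when $G$ is convex. Since $\psi(0)\ge\psi(0+)$, we conclude that *$M$ is convex if and only if $\psi$ is positive and log-convex on $[0,\infty)$.*

**Step 3: Sufficiency.** Fix $a\ge k$. Put $g(w)=\mathbb E\,\psi(w+Z_{k+1,a})$, $Y=E_k/k$ and $Y'=E_{a+1}/(a+1)$. By (3),
$$\begin{aligned}\Delta_{k+1}(a)&=g(0),&\Delta_k(a)&=\mathbb Eg(Y),\\ \Delta_{k+1}(a+1)&=\mathbb Eg(Y'),&\Delta_k(a+1)&=\mathbb Eg(Y+Y').\end{aligned}$$
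If $M$ is concave, then $g$ is log-concave, since it is $\psi$ convolved with reflected exponential densities. As $Y,Y'\ge0$,
$$g(0)\,g(Y+Y')\le g(Y)\,g(Y').$$
Taking expectations and using the independence of $Y$ and $Y'$ gives $R_k(a)\le R_k(a+1)$. For $a<k$, this inequality follows from (4).

If $M$ is convex and there is no atom at 0, then $g$ is a mixture of functions that are log-convex on $[0,\infty)$. The displayed inequality reverses, and $R_k(a)\ge R_k(a+1)$ for $a\ge k$.

**Step 4: Necessity.** Suppose every $R_k$ is nondecreasing. Then so is $\Delta_{k'}/\Delta_k=R_k\cdots R_{k'-1}$ for $k<k'$. That is,
$$\Delta_{k'}(a)\,\Delta_k(b)\le\Delta_k(a)\,\Delta_{k'}(b)\qquad\text{for }a\le b.\tag{8}$$
Fix $z\in\mathbb R$ and $u>0$. Take $k'=\lceil ke^u\rceil$, $a=\lceil ke^{z+u}\rceil$ and $b=\lceil ke^{z+2u}\rceil$, and let $k\to\infty$. By (5),
$$\psi(z)\,\psi(z+2u)\le\psi(z+u)^2,\tag{9}$$
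provided $\psi$ is continuous at the three points. For fixed $u$ this excludes only countably many $z$, so left-continuity gives (9) for all $z$.

On the interval where it is finite, $\Lambda$ is therefore monotone, left-continuous and midpoint convex. Hence it is convex, and Step 2 shows that $M$ is concave.

Suppose instead that there is no atom at 0 and each $R_k$ is nonincreasing from $k$ onward. Then (8) reverses for $k<k'\le a\le b$, so (9) reverses for $z>0$. If $z_0=\sup\{z:\psi(z)>0\}$ were finite, choosing $0<z<z+u<z_0<z+2u$ would contradict the reversed inequality. So $\Lambda$ is finite, monotone and midpoint concave on $(0,\infty)$. Hence it is concave, and Step 2 shows that $M$ is convex. ∎

### A.2 An exchange lemma

**Lemma 2.** *Let $p$ be generic. Then $S_{n,k}$ is unique and has nonincreasing coordinates. Let $A=S_{n,k}$ and $B=S_{n,k+1}$. If type $s$ gains $(b_s>a_s)$ and type $t$ loses $(b_t<a_t)$, then*
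$$R_k(a_s)>R_k(a_t-1).\tag{10}$$
*In particular, a type with fewer than $k$ items in $S_{n,k}$ cannot gain.*

*Proof.* Let $A$ be any optimal set for $k$. Moving one item cannot improve it, so genericity gives
$$p_s\Delta_k(a_s)<p_t\Delta_k(a_t-1)\qquad\text{whenever }s\ne t\text{ and }a_t\ge1.\tag{11}$$
If $s<t$ and $a_s<a_t$, this contradicts the monotonicity of $p$ and $\Delta_k$. So $A$ is nonincreasing.

Let $B$ be optimal for some $k'$, with $b_s>a_s$ and $b_t<a_t$. Applying (11) to $B$ gives
$$p_s\Delta_{k'}(a_s)\ge p_s\Delta_{k'}(b_s-1)>p_t\Delta_{k'}(b_t)\ge p_t\Delta_{k'}(a_t-1).$$
For $k'=k$ this contradicts (11), which proves uniqueness. For $k'=k+1$, dividing by (11) gives (10). Finally, if $s$ gains then some type loses, so (10) and (4) force $a_s\ge k$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $A=S_{n,k}$ and $B=S_{n,k+1}$. Consider any type $s$ that gains and any type $t$ that loses.

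**Theorem 1, (a) implies (b).** By Lemma 1(i) and (10), $a_s\ge a_t$. Hence $b_s>b_t$, so $s<t$. Every gaining type thus precedes every losing type. The partial sums of $B-A$ first rise and then fall to 0, so $A\preceq B$.

**Theorem 2, (a) implies (b).** By Lemma 2, type $s$ appears in $A$, and so does type $t$. Since the constraint binds, $a_s$ and $a_t-1$ are both at least $k$. Lemma 1(ii) and (10) give $a_s<a_t-1$, so $t<s$. Every losing type precedes every gaining type, and $B\preceq A$.

**The converses.** Fix $a\ge k$, and take $m=2$ and $n=2a+2$. Put $\rho_j=\Delta_j(a)/\Delta_j(a+1)\ge1$. For generic $p$,
$$S_{n,j}=(a+1,a+1)\iff p_1/p_2<\rho_j.$$
The forward direction is (11). For the other, an unbalanced optimum has $a_1\ge a+2$ and $a_2\le a$. Then (11) and the monotonicity of $\Delta_j$ give $p_2\Delta_j(a)<p_1\Delta_j(a+1)$. Note also that $\rho_{k+1}/\rho_k=R_k(a)/R_k(a+1)$.

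If $M$ is not concave, Lemma 1(i) gives $k$ and $a$ with $R_k(a)>R_k(a+1)$, and (4) forces $a\ge k$. Choose generic $p$ with $\rho_k<p_1/p_2<\rho_{k+1}$. Then $S_{n,k+1}$ is balanced and $S_{n,k}$ is not, which violates Theorem 1(b).

If $M$ is not convex and there is no atom at 0, Lemma 1(ii) gives $a\ge k$ with $R_k(a)<R_k(a+1)$. Choose generic $p$ with $\rho_{k+1}<p_1/p_2<\rho_k$. Then $S_{n,k}$ is balanced and the constraint binds in it, while $S_{n,k+1}$ is unbalanced. This violates Theorem 2(b). ∎

### A.4 Proofs of Corollary 1 and Propositions 2 and 3

**Corollary 1.** In part (i), both theorems apply, so the two sets have the same partial sums.

For part (ii), let $k^*\le n/2$ be the largest $k$ with $\ell_k\ge k$. By Lemma 2, $\ell_k<k$ implies $\ell_{k+1}\le\ell_k<k+1$. So $\ell_k\ge k$ for all $k\le k^*$, and $\ell_k$ is nonincreasing for $k>k^*$.

Whenever $\ell_k>k$, Theorem 2 gives $\ell_{k+1}\ge\ell_k$. The maximality of $k^*$ therefore forces $\ell_{k^*}=k^*\ge\ell_{k^*+1}$. The remaining case is $\ell_k=k<k^*$, where $\ell_{k+1}\ge k+1>\ell_k$. ∎

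**Proposition 2.** Each distribution has a smooth positive density $f$ on $(0,\omega)$. Let $J=\bar F/f$ be its Mills ratio. For $z>0$ we have $Q'=J(Q)$, and hence $(\log Q')'=J'(Q)$. Setting $Q'=0$ on $(-\infty,0]$, we also have
$$\psi(z)=\int_0^\infty e^{-z-u}\,Q'(z+u)\,du\qquad\text{for all }z\in\mathbb R.$$
If $J$ is concave, then $Q'$ and $\psi$ are log-concave, so $M$ is concave. If $J$ is strictly convex, then $Q'$ and $\psi$ are strictly log-convex on $(0,\infty)$. In that case $G=\Lambda^{-1}$ is strictly convex, and so is $M$. It remains to check $J$.

- For a conditioned $N(\nu,\sigma^2)$, $J(x)=\int_0^\infty e^{-(2(x-\nu)u+u^2)/(2\sigma^2)}\,du$, which is strictly convex.
- For a Weibull distribution, $J(x)\propto x^{1-c}$.
- For a gamma distribution of unit scale, $J(x)=\int_0^\infty\phi_u(x)e^{-u}\,du$ with $\phi_u(x)=(1+u/x)^{c-1}$. Here
$$\phi_u''(x)=(c-1)\,\phi_u(x)\,\frac{u(cu+2x)}{x^2(x+u)^2}$$
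has the sign of $c-1$. Rescaling preserves the sign of the curvature.
- For a beta distribution, $J(x)=\int_0^1(1-x)\,\phi_u\big(\tfrac{x}{1-x}\big)(1-u)^{\beta-1}du$. The second derivative of $(1-x)\phi_u(\frac x{1-x})$ is $(1-x)^{-3}\phi_u''(\frac x{1-x})$, which again has the sign of $c-1$. ∎

**Proposition 3.** An optimal set may be taken to use the first $a_t$ items of each type. Let $C_a(j)$ be the probability that at most $j$ of the first $a$ items succeed. Then $\Delta_k(a)=q_{a+1}C_a(k-1)$ is positive and nonincreasing in $a$, and (4) holds. So Lemma 2 applies.

We have $C_{a+1}(j)=(1-q_{a+1})C_a(j)+q_{a+1}C_a(j-1)$. Substituting, $R_k(a)\le R_k(a+1)$ is equivalent to
$$C_a(k-2)\,C_a(k)\le C_a(k-1)^2.$$
This holds because $C_a$ is the convolution of $\mathbf 1_{j\ge0}$ with Bernoulli laws, and convolution preserves log-concavity of sequences. The first argument of Appendix A.3 now applies. ∎

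### A.5 Proof of Theorem 3

Here $\psi$ is continuous and $G$ is an increasing bijection of $[0,\infty)$, with $\psi(G(y))=\mu e^{-y}$. The first line of (2) can be written
$$r_t=\kappa\exp G\big(\log(p_t/\tau)\big).\tag{12}$$

**Uniqueness.** For $0<\tau\le p_j$, let $W_j(\tau)=\sum_{t\le j}\exp G(\log(p_t/\tau))$. Set $W_0=0$ and $p_{m+1}=0$. For $j\ge1$, $W_j$ is continuous and strictly decreasing, and $W_j(p_j)=W_{j-1}(p_j)+1$. Also $W_m(0+)=\infty$.

Under (2), $\sum_tr_t/\kappa$ equals $W_j(\tau)$ if $p_{j+1}<\tau<p_j$. It ranges over $[W_{j-1}(p_j),W_j(p_j)]$ if $\tau=p_j$. As $\tau$ runs through $(0,p_1]$, these points and intervals partition $[0,\infty)$. So the condition $\sum_tr_t=1$ determines $\tau$ and $r$.

**Convergence.** Let $(a_t)$ be optimal, and put $\tau_n=\max_tp_t\Delta_k(a_t)/\mu\in[0,1]$. Optimality and the monotonicity of $\Delta_k$ give
$$p_t\Delta_k(a_t)\le\mu\tau_n\le p_t\Delta_k(a_t-1),$$
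where the second inequality applies when $a_t\ge1$. Pass to any subsequence along which $a_t/n\to r_t$ for all $t$ and $\tau_n\to\tau$.

If $r_t>0$, then (5) gives $p_t\psi(\log(r_t/\kappa))=\mu\tau$. Some $r_t$ is positive, so $\tau>0$. There are three cases.

- If $r_t>\kappa$, this equation gives $p_t>\tau$ and (12).
- If $0<r_t\le\kappa$, it gives $p_t=\tau$.
- If $r_t=0$, then eventually $a_t<k$, so $\Delta_k(a_t)=\mu$ and $p_t\le\tau$.

Every subsequential limit thus satisfies (2), and convergence follows from uniqueness.

**The sawtooth.** For $2\le j\le m$, put $\kappa_j^-=1/W_j(p_j)$ and $\kappa_j^+=1/W_{j-1}(p_j)$. The properties of $W_j$ give the stated ordering.

As $\kappa$ increases through $(\kappa_{j+1}^+,\kappa_j^-]$, $\tau$ strictly increases through $(p_{j+1},p_j]$, and (12) holds for all $t\le j$. For $s<t\le j$,
$$\log(r_s/r_t)=G(\log p_s-\log\tau)-G(\log p_t-\log\tau).\tag{13}$$
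Since $G$ is strictly convex, this strictly decreases in $\tau$. Criterion (1) gives part (i).

On $[\kappa_j^-,\kappa_j^+]$, we have $\tau=p_j$. The shares $r_1,\dots,r_{j-1}$ grow in proportion to $\kappa$, while $r_j=1-\kappa/\kappa_j^+$. This gives part (ii). For $\kappa>\kappa_2^+$, we have $\tau>p_2$, so only type 1 appears. ∎

In the Gaussian example, $M$ is convex and bounded on $[0,\infty)$, so $M'(x)\to0$. As $\kappa\to0$ we have $\tau\to0$, and (6) and (13) give $r_s/r_t\to p_s/p_t$.

### A.6 Proof of Theorem 4

**Part (i).** Write $(t,i)$ for the $i$-th item of type $t$. For $j=0,\dots,N-1$, form a list that cycles through the top $w=\min\{N^j,m\}$ types:
$$(1,1),\dots,(w,1),\ (1,2),\dots,(w,2),\ \dots$$
Build the ranking in rounds. In round $b$, append the $b$-th entry of each list unless it is already ranked.

The first round adds one item, and each later round adds at most $N$. Since $1+N(\lceil n/N\rceil-1)\le n$, the set $A_n$ contains the first $\lceil n/N\rceil$ entries of every list. Also, $(t,i)$ is always ranked before $(t,i+1)$.

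Identify a set $A$ of size $n$ with $\{(t,i):i\le a_t\}$, so that $U_k(A)=\sum_{(t,i)\in A}p_t\Delta_k(i-1)$. Write $[y]=\{1,\dots,y\}$. The sequences $(p_t)_{t\le m}$ and $(\Delta_k(i-1))_{i\le n}$ are nonnegative and nonincreasing. Each is therefore a nonnegative combination of indicators of prefixes. So there are $c_{y,s}\ge0$, independent of $A$, with
$$U_k(A)=\sum_{y\le m}\sum_{s\le n}c_{y,s}\,\big|A\cap([y]\times[s])\big|.$$

Given $y\le m\le N^N$, choose $j\le N-1$ with $N^j\le y\le N^{j+1}$. The first $N^js$ entries of list $j$ lie in $[y]\times[s]$. Therefore
$$\big|A_n\cap([y]\times[s])\big|\ge\min\{\lceil n/N\rceil,N^js\}\ge\frac{\min\{n,ys\}}N\ge\frac{\big|S_{n,k}\cap([y]\times[s])\big|}{N}.$$
Multiplying by $c_{y,s}$ and summing proves (i).

**Part (ii).** Put $\theta=1-1/\alpha$ and $C=(\mathbb EX^\alpha)^{1/\alpha}/\mu$. By Hölder's inequality, the largest $k$ of $a$ draws sum to at most $k^\theta(\sum_{i\le a}X_i^\alpha)^{1/\alpha}$. With Jensen's inequality, this gives
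$$h_k(a)\le\mu\min\{a,\ Ck^\theta a^{1-\theta}\}.\tag{14}$$

Fix $d>1$ with $d/(d-1)<1+\varepsilon$. Let $H=\lceil\log m\rceil$ and $K=\lfloor\log m/\log H\rfloor$. As $m\to\infty$, we have $K/N\to1$ and $K/H\to0$.

Divide the types into groups $0,\dots,K$. Group $i<K$ has $H^i$ types, and group $K$ has the rest. This is possible since $H^K\le m$. Give each type in group $i$ likelihood $p_1d^{-i}$, with $p_1$ chosen to normalize.

Let $n$ be any multiple of $H^K$, and put $k_j=n/H^j$ for $0\le j<K$. Spreading all $n$ items evenly over group $j$ shows that
$$U_{k_j}(S_{n,k_j})\ge p_1d^{-j}\mu n.$$

Now let $A$ place a fraction $\lambda_i$ of its items in group $i$. By the first bound in (14), group $i$ contributes at most $p_1d^{-i}\mu n\lambda_i$ to $U_{k_j}(A)$. For $i<j$, the second bound and the concavity of $a^{1-\theta}$ show that it contributes at most
$$p_1d^{-i}\mu C\,k_j^\theta H^{i\theta}(\lambda_in)^{1-\theta}=p_1d^{-i}\mu n\,CH^{-(j-i)\theta}\lambda_i^{1-\theta}.$$
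Put $\delta=dH^{-\theta}$, which tends to 0. Then
$$\frac{U_{k_j}(A)}{U_{k_j}(S_{n,k_j})}\le\sum_{i\ge j}d^{-(i-j)}\lambda_i+C\sum_{i<j}\delta^{\,j-i}\lambda_i^{1-\theta}.$$
Sum over $j<K$, using $\sum_i\lambda_i=1$ and $\sum_{i<K}\lambda_i^{1-\theta}\le K^\theta$. Since $\delta K^\theta=d(K/H)^\theta\to0$,
$$\sum_{j<K}\frac{U_{k_j}(A)}{U_{k_j}(S_{n,k_j})}\le\frac d{d-1}+\frac{C\delta K^\theta}{1-\delta}=\frac d{d-1}+o(1),$$
uniformly in $A$ and $n$. As $K/N\to1$, for all large $m$ one of these $K$ ratios is at most $(1+\varepsilon)/N$. ∎
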